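# Subspace Segmentation by Low Rank Representation With Arbitrarily Placed Gross Errors: Recovery Thresholds for Generic Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In this paper, we ask how many gross errors a nonconvex low rank representation can correct when an adversary chooses their positions. The subspaces, points and error values are generic, and the subspaces may be dependent. For a cluster of $n$ points in a $d$-dimensional subspace of $\mathbb R^m$, put $\alpha=1-d/m$ and $\beta=1-d/n$. We allow a fraction $(1-o(1))\alpha\beta/\max\{1,\alpha+\beta\}$ of errors in every row and column of each cluster, as $m-d\to\infty$. We prove that every global minimizer of a box-constrained low rank and sparse model then recovers the clean data and the segmentation exactly. This holds for every family of sparse-promoting functions that approximates $\ell_0$, once its parameter exceeds a data-dependent value. As $m,n\to\infty$ with $\alpha,\beta$ bounded away from zero, the fraction is optimal among all methods for recovering the clean data if $m=n$ or $\alpha+\beta\le1$. It is within a factor $3/2$ of optimal otherwise. The proof rests on a minimum degree theorem for generic matrix completion, which also gives the Krivelevich–Lew–Michaeli conjecture on rigidity of $n$-vertex graphs up to $o(n)$ in the degree. No polynomial-time algorithm is claimed.

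**INDEX TERMS** Graph rigidity, gross errors, low rank representation, matrix completion, sparse-promoting quasi-rank function, subspace segmentation.

## I. INTRODUCTION

Face images and motion trajectories are commonly modeled as samples from a union of subspaces. Self-expressive methods segment such data by writing the data matrix as $Y=YC$ and using $C$ as an affinity matrix. Sparse subspace clustering looks for a sparse $C$ [10], and low rank representation looks for one of low rank [19], [24].

Li, Wang, Zhang, Xing, Lin and Peng [17] replaced the rank by a general concave function of the singular values, called a quasi-rank function. For clean data from independent subspaces, they showed that the block-diagonal shape interaction matrix [9] is optimal for every such function. They also raised the harder case. With gross errors, does the optimization give the affinity matrix of lowest rank and the sparsest error matrix? Their model for this case is supported by experiments only.

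In this paper, we answer this question for generic data and errors in arbitrary positions. We add one entrywise term to the objective of [17] and study

$$\min\ (m-1)\mathcal P(C)+\mathcal P^*(C)+\mathcal P^*(E)\quad\text{s.t.}\quad X=Y+E,\ Y=YC, \tag{I.1}$$

with the entries of $Y$ and $C$ restricted to a box. Here $\mathcal P$ applies a sparse-promoting function to the singular values, and $\mathcal P^*$ applies it to the entries. The weights do not depend on the number of subspaces, their dimensions or the error level.

For a cluster of $n$ points in a $d$-dimensional subspace of $\mathbb R^m$, put $\alpha=1-d/m$, $\beta=1-d/n$ and

$$\rho_-=\frac{\alpha\beta}{\max\{1,\alpha+\beta\}},\qquad \rho_+=\min\Big\{\alpha\beta,\ \frac{\max\{\alpha,\beta\}}2\Big\}. \tag{I.2}$$

First, suppose that the clean data and the error values are generic, and that every row and column of each cluster has at most a fraction $(1-o(1))\rho_-$ of errors. If the penalty is close enough to $\ell_0$, every global minimizer of (I.1) returns the clean data exactly. Its affinity matrix has one connected block for each subspace. The segmentation remains exact under sufficiently small dense noise.

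Second, no method recovers the clean data for all patterns with fraction $\rho_++1/\min\{m,n\}$. The two bounds agree asymptotically when $m=n$, where the threshold is

$$\min\Big\{\tfrac12\big(1-\tfrac dn\big),\ \big(1-\tfrac dn\big)^2\Big\}.$$

They also agree when $\alpha+\beta\le1$, and both tend to $1/2$ when $d/m,d/n\to0$. For one generic subspace and arbitrary error values, the corresponding bounds for unique decomposition are $\rho_-/2$ and $\rho_+/2$.

Finally, the completion theorem behind these results proves the minimum degree conjecture of [15] for graph rigidity up to $o(n)$, in all dimensions.

The recovery results describe global minimizers, and we do not show how to compute them efficiently. The required closeness to $\ell_0$ and the admissible dense noise depend on the instance. The impossibility result concerns the clean data, not the labels alone.

The rest of the paper is arranged as follows. Section II reviews earlier work. Section III introduces correctable patterns, and Section IV proves the completion theorem. Sections V and VI treat the rank function and the quasi-rank functions. Section VII derives the thresholds, and Section VIII concludes.

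## II. RELATED WORK

This section recalls the model of [17] and the closest known guarantees.

### A. LOW RANK REPRESENTATION VIA QUASI-RANK FUNCTIONS

The model of [17] for corrupted data is

$$\min\ \tfrac12\|G\|_F^2+\lambda_1\mathcal P(C)+\lambda_2\mathcal P^*(E)\quad\text{s.t.}\quad Y=YC,\ X=Y+G+E. \tag{II.1}$$

Its clean dictionary $Y$ comes from [24]. Brbić and Kopriva [4] proposed nonconvex penalties on both the singular values and the entries of $C$. For linear systems, the equivalence of $\ell_0$ minimization with sufficiently sharp concave penalties was studied in [18], [22].

### B. GUARANTEES FOR CORRUPTED DATA

Liu, Xu and Yan [20] proved exact recovery by low rank representation when whole columns are outliers. For sparse subspace clustering, the tolerances for adversarial perturbations in [7], [25] decrease as the subspace dimension grows. For one subspace, the guarantees in [6], [12] allow errors in arbitrary positions, but only a fraction of order at most $1/d$ in each row and column. Those results concern convex programs and allow arbitrary error values.

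### C. GENERIC MATRIX COMPLETION AND RIGIDITY

Completion of a generic matrix is a bipartite form of graph rigidity [14], [23]. It is dual to the linear independence of tensor products of generic vectors [3]. Garamvölgyi, Jackson, Jordán and Villányi [11] showed that connectivity of order $d^3$ suffices for unique completion in rank $d$.

Krivelevich, Lew and Michaeli [15] conjectured that an $n$-vertex graph is rigid in $\mathbb R^d$ if its minimum degree is at least

$$\max\Big\{\frac{n+d}2-1,\ 2d-\frac{d(d+1)}n\Big\}. \tag{II.2}$$

Jordán, Liu and Villányi [13] proved this for $n\ge29d$, and showed that degree $n/2+d-1$ always suffices. Our argument is different and covers every ratio $d/n$.

## III. GENERIC DATA AND CORRECTABLE PATTERNS

In this section, we fix the data model and prove the algebraic facts used later. A list of numbers is *generic* if it is algebraically independent over $\mathbb Q$. We write $[m]=\{1,\dots,m\}$, and $\mathbb R^\Omega$ for the real matrices that vanish outside a pattern $\Omega$.

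**Definition 1** ([17]): A *sparse-promoting function* is an even continuous function $p$ with $p(0)=0$ that is nondecreasing and concave on $[0,\infty)$. It defines $\mathcal P(C)=\sum_ip(\sigma_i(C))$ and $\mathcal P^*(C)=\sum_{i,j}p(c_{ij})$.

We say that a family $(p_\gamma)_{\gamma\ge1}$ of such functions *approximates $\ell_0$* if $p_\gamma(t)\to1$ as $\gamma\to\infty$ for every $t\ne0$. Examples are the fraction function $\gamma|t|/(1+\gamma|t|)$, the power $|t|^{1/\gamma}$ and $1-e^{-\gamma|t|}$.

**Definition 2:** Let $J_1,\dots,J_k$ partition $[N]$, let $n_l=|J_l|$, and let $1\le d_l\le\min\{m-2,n_l-1\}$. An *instance* is an $m\times N$ matrix $X=Y^\circ+E^\circ$ whose clean part has the column blocks

$$Y^\circ_l=U_lV_l^\top,\qquad U_l\in\mathbb R^{m\times d_l},\quad V_l\in\mathbb R^{n_l\times d_l}.$$

Let $\Omega$ be the support of $E^\circ$, and let $\Omega_l$ be its part in the columns $J_l$. The instance is *generic* if the entries of all $U_l,V_l$ and the nonzero entries of $E^\circ$ together form a generic list.

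**Remark 1:** Suppose that the factors and a full matrix of potential error values have a joint density. Then almost surely the instance is generic for all $\Omega$ at once. The adversary may therefore choose $\Omega$ after seeing the data.

In a generic instance, any $d_l$ rows of $U_l$ or of $V_l$ are independent. So are any $d_l$ clean points of cluster $l$. No clean point of another cluster lies in $S_l=\operatorname{col}U_l$. Each of these statements says that certain nonzero integer polynomials do not vanish.

For $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ of rank $d<\min\{m,n\}$, let

$$T=\{U\dot V^\top+\dot UV^\top:\ \dot U\in\mathbb R^{m\times d},\ \dot V\in\mathbb R^{n\times d}\}.$$

This is the tangent space to the rank $d$ matrices at $UV^\top$, and its dimension is $d(m+n-d)$. If $H$ and $H'$ have kernels $\operatorname{col}U$ and $\operatorname{col}V$, then

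$$T=\{Z: HZH'^\top=0\}. \tag{III.1}$$

In particular, $uv^\top\in T$ exactly when $u\in\operatorname{col}U$ or $v\in\operatorname{col}V$.

**Definition 3:** A pattern $\Omega\subseteq[m]\times[n]$ is *$d$-correctable* if $T\cap\mathbb R^\Omega=\{0\}$ for generic $U,V$. For $d\le m-2$, it is *strongly $d$-correctable* if each of its rows has fewer than $n-d$ elements and deleting any one row leaves a $d$-correctable $(m-1)\times n$ pattern.

Correctability says that the linear map $(\dot U,\dot V,Z)\mapsto U\dot V^\top+\dot UV^\top+Z$, with $Z\in\mathbb R^\Omega$, has rank $d(m+n-d)+|\Omega|$. Its minors are integer polynomials in $U,V$. So if this holds for one pair $U,V$, it holds for every generic pair.

**Lemma 1:** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\theta$ be a generic vector over $\mathbb F$, and let $\dot\theta$ be any vector of the same length. There is a derivation $\partial$ of $\mathbb F$, that is, an additive map with $\partial(uv)=u\,\partial v+v\,\partial u$, such that $\partial\theta=\dot\theta$ coordinatewise.

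*Proof:* Extend $\theta$ to a transcendence basis and prescribe $\partial$ on that basis. In characteristic zero, derivations extend to algebraic extensions [16, Ch. VIII, §5]. □

The next lemma is a form of an argument of Connelly [8].

**Lemma 2:** Let $\varphi,\psi$ be polynomial maps with rational coefficients, and let $\varphi(\theta)=\psi(\theta')$ for real vectors $\theta,\theta'$. If $\theta$ is generic, then $\operatorname{im}d\varphi(\theta)\subseteq\operatorname{im}d\psi(\theta')$.

*Proof:* Given $\dot\theta$, take $\partial$ from Lemma 1. Then
$$d\varphi(\theta)\dot\theta=\partial(\varphi(\theta))=\partial(\psi(\theta'))=d\psi(\theta')\,\partial\theta'.\qquad\square$$

**Lemma 3** (see [3]): If the tensors $h_i\otimes h'_j$, $(i,j)\in\Omega$, are independent for generic $h_i\in\mathbb R^{m-d}$ and $h_j'\in\mathbb R^{n-d}$, then $\Omega$ is $d$-correctable.

*Proof:* Let $H,H'$ have the columns $h_i,h'_j$, and let $U,V$ be bases of their kernels. By (III.1), $T\cap\mathbb R^\Omega=\{0\}$ for this pair, and hence for every generic pair. □

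**Lemma 4:** Let $\Omega$ be strongly $d$-correctable, and let $U,V$ be generic. Then:

(1) $\Omega$ is $d$-correctable.

(2) If $e_ie_j^\top\in T+\mathbb R^\Omega$, then $(i,j)\in\Omega$.

(3) If $e_iz^\top\in T+\mathbb R^\Omega$ for every $i$, then $z\in\operatorname{col}V$.

*Proof:* (1) An element of $T\cap\mathbb R^\Omega$ vanishes outside row 1 and also outside row 2, so it is zero.

For the other parts, suppose that $e_iz^\top=M+Z$ with $M\in T$ and $Z\in\mathbb R^\Omega$. Deleting row $i$ shows that $M$ and $Z$ vanish outside that row. Since $e_i\notin\operatorname{col}U$, (III.1) gives

$$z=w_i+z_i,\qquad w_i\in\operatorname{col}V,\quad e_iz_i^\top\in\mathbb R^\Omega. \tag{III.2}$$

(2) Take $z=e_j$ with $(i,j)\notin\Omega$. Then $w_i$ is a nonzero vector of $\operatorname{col}V$ with at least $d$ zeros, which is impossible.

(3) Let $u$ be a column of $U$. All its entries are nonzero. By (III.2),

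$$\sum_iu_ie_iz_i^\top=uz^\top-\sum_iu_ie_iw_i^\top\in T\cap\mathbb R^\Omega.$$

Part (1) gives $z_i=0$ for every $i$. □

## IV. CORRECTABLE PATTERNS UNDER ROW AND COLUMN BOUNDS

In this section, we show that bounds on the row counts, the column counts and the size of a pattern make it correctable. There are three steps: an intersection bound, a change of inner product and a moment estimate.

The first step shows that the subspaces attached to the columns form a subspace design, in the terminology of [2].

**Lemma 5:** Let $\Omega\subseteq[m]\times[n]$ have at most $s<a$ elements in each column and at most $\Delta$ in each row. Let $h_1,\dots,h_m\in\mathbb C^a$ be generic, and put $A_j=\operatorname{span}\{h_i:(i,j)\in\Omega\}$. Every subspace $W\subseteq\mathbb C^a$ satisfies

$$\sum_j\dim(A_j\cap W)\le\max\Big\{\frac{|\Omega|}a,\ \frac{\Delta}{1-s/a}\Big\}\dim W. \tag{IV.1}$$

*Proof:* Discard empty columns. Let $I_j=\{i:(i,j)\in\Omega\}$, and put

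$$s_j=|I_j|,\qquad t=\dim W,\qquad t_j=\dim(A_j\cap W),\qquad \hat t=\sum_jt_j.$$

We may assume $\hat t>t|\Omega|/a$, which forces $0<t<a$.

For $\dot h\in(\mathbb C^a)^m$, define a linear map $\Phi_j(\dot h):A_j\cap W\to\mathbb C^a/(A_j+W)$ by

$$\sum_{i\in I_j}z_ih_i\ \longmapsto\ \sum_{i\in I_j}z_i\dot h_i\pmod{A_j+W}.$$

The vectors $h_i$, $i\in I_j$, are independent, so every linear map between these two spaces arises in this way. As a linear function of $\dot h$, $\Phi_j$ therefore has rank $t_j(a-t-s_j+t_j)$. Put $\Phi=(\Phi_j)_j$.

We first bound the rank of $\Phi$ from above. Given $\dot h$, take a derivation with $\partial h=\dot h$. The map $w\mapsto\partial w+W$ from $W$ to $\mathbb C^a/W$ is $\mathbb C$-linear, because $\partial(cw)-c\,\partial w=(\partial c)w\in W$. If $w=\sum_{i\in I_j}z_ih_i$, then

$$\partial w-\sum_{i\in I_j}z_i\dot h_i=\sum_{i\in I_j}(\partial z_i)h_i\in A_j.$$

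Thus all the maps $\Phi_j(\dot h)$ are induced by one linear map $W\to\mathbb C^a/W$. Hence $\operatorname{rank}\Phi\le t(a-t)$.

Next, order the $am$ coordinates of $\dot h$. Call the first nonzero coordinate of a nonzero row vector its leading position. A space of row vectors has exactly as many leading positions as its dimension. Every leading position of the row space of $\Phi_j$ is also one of the row space of $\Phi$, and it belongs to some $\dot h_i$ with $i\in I_j$. Each position therefore occurs for at most $\Delta$ values of $j$. This gives $\sum_j\operatorname{rank}\Phi_j\le\Delta\operatorname{rank}\Phi$, a linear form of Shearer's inequality. Consequently

$$\hat t(a-t)-\sum_jt_j(s_j-t_j)\le\Delta\,t(a-t). \tag{IV.2}$$

By $s_j\le s$, the Cauchy–Schwarz inequality and our assumption on $\hat t$,

$$\sum_jt_j(s_j-t_j)\le s\sum_j\Big(t_j-\frac{t_j^2}{s_j}\Big)\le s\hat t\Big(1-\frac{\hat t}{|\Omega|}\Big)\le\frac sa\,\hat t(a-t).$$

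Substituting in (IV.2) and dividing by $a-t$ gives $\hat t(1-s/a)\le\Delta t$. □

The second step is a known scaling argument from the theory of Brascamp–Lieb inequalities [1]. We prove the form that we need.

**Lemma 6:** Suppose that subspaces $A_j\subseteq\mathbb C^a$ satisfy $\sum_j\dim(A_j\cap W)\le\mu_0\dim W$ for every $W$, and let $\mu>\mu_0$. After an invertible linear change of coordinates, the orthogonal projections $P_j$ onto the $A_j$ satisfy $\sum_jP_j\preceq\mu I$.

*Proof:* Let the columns of $Q_j$ be a basis of $A_j$. On the Hermitian matrices $0\prec\Theta\preceq I$, consider

$$f(\Theta)=\sum_j\ln\det(Q_j^*\Theta Q_j)-\mu\ln\det\Theta.$$

We claim that $f\to\infty$ as $\det\Theta\to0$. Along such a sequence, write $\Theta=O\operatorname{diag}(e^{-\ell_i})O^*$ with $O$ unitary and $\ell_1\ge\dots\ge\ell_a\ge0$. Passing to a subsequence, assume $O\to O_\infty$.

Let $W_i$ be the span of the first $i$ columns of $O_\infty$. Let $K_j$ be the set of indices $i$ at which $\dim(A_j\cap W_i)$ increases. A basis of $A_j$ adapted to this flag shows that the minor of $O_\infty^*Q_j$ on the rows $K_j$ is nonzero. The Cauchy–Binet formula then gives

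$$\ln\det(Q_j^*\Theta Q_j)\ge-\sum_{i\in K_j}\ell_i-\text{const}.$$

By hypothesis, $\sum_j|K_j\cap[i]|\le\mu_0i$ for every $i$. Summation by parts yields $f\ge(\mu-\mu_0)\sum_i\ell_i-\text{const}$, which proves the claim.

Hence $f$ has a minimizer $\Theta$. Let $P_j$ project onto $\Theta^{1/2}A_j$. For a unit vector $x$ and $0\le\tau<1$, the matrix $\Theta^{1/2}(I-\tau xx^*)\Theta^{1/2}$ is admissible. Therefore

$$\sum_j\ln(1-\tau x^*P_jx)-\mu\ln(1-\tau)\ge0.$$

Dividing by $\tau$ and letting $\tau\to0$ gives $\sum_jx^*P_jx\le\mu$. □

The third step sums products over distinct indices, as in the method of self-avoiding walks [21]. Its operator estimate is of the type used by Buchholz [5]. Write $(b)_q=b(b-1)\cdots(b-q+1)$.

**Lemma 7:** Let the orthogonal projections onto $A_1,\dots,A_n\subseteq\mathbb C^a$ satisfy $\sum_jP_j\preceq\mu I$ with $\mu>0$. Suppose that the integers $1\le q\le b$ satisfy

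$$(b)_q>a\,\mu(\mu+1)\cdots(\mu+q). \tag{IV.3}$$

Then there are $h'_1,\dots,h'_n\in\mathbb C^b$ such that $\sum_jz_j\otimes h'_j=0$ with $z_j\in A_j$ forces every $z_j=0$.

*Proof:* Let the coordinates $h'_{jc}$ be independent standard complex Gaussians. Let $\pi_j$ map the external orthogonal sum $\bigoplus_jA_j$ to its $j$th component in $\mathbb C^a$. Then $\pi_i\pi_j^*=\delta_{ij}P_j$ and $\sum_j\pi_j^*\pi_j=I$. For $c\in[b]$, put

$$L_c=\sum_jh'_{jc}\pi_j,\qquad M_c=L_c^*L_c-I=\sum_{i,j}\xi^c_{ij}\,\pi_i^*\pi_j,$$

where $\xi^c_{ij}=\overline{h'_{ic}}h'_{jc}-\delta_{ij}$. The matrices $M_c$ are independent and have mean zero. The Gaussian fourth moment formula gives

$$\mathbb E\,\xi^c_{ij}\overline{\xi^c_{i'j'}}=\delta_{ii'}\delta_{jj'}. \tag{IV.4}$$

Let $S$ be the sum of $M_{c_1}\cdots M_{c_q}$ over all ordered $q$-tuples of distinct indices. A nonzero solution $z=(z_j)$ satisfies $L_cz=0$ for all $c$. Hence $Sz=(-1)^q(b)_qz$ and $\|S\|_F^2\ge(b)_q^2$. It therefore suffices to prove $\mathbb E\|S\|_F^2<(b)_q^2$.

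Two tuples with different underlying sets contribute zero to this expectation. Thus

$$\mathbb E\|S\|_F^2=(b)_q\sum_\sigma\Gamma_\sigma,\qquad\Gamma_\sigma=\mathbb E\operatorname{tr}\big[M_1\cdots M_q(M_{\sigma(1)}\cdots M_{\sigma(q)})^*\big],$$

where $\sigma$ runs over the permutations of $[q]$. Expand the first product as

$$M_1\cdots M_q=\sum_{j_0,\dots,j_q}\xi^1_{j_0j_1}\cdots\xi^q_{j_{q-1}j_q}\ \pi_{j_0}^*P_{j_1}\cdots P_{j_{q-1}}\pi_{j_q}.$$

Expand the second in the same way, with indices $i_0,\dots,i_q$. The trace forces $i_0=j_0$ and $i_q=j_q$. Equation (IV.4) forces $(i_{u-1},i_u)=(j_{\sigma(u)-1},j_{\sigma(u)})$ for $1\le u\le q$.

Set $\sigma(0)=0$, and let $\zeta(u)=u+1$ modulo $q+1$. The conditions above say exactly that $i_u=j_{\sigma(u)}$ for all $u$, and that $u\mapsto j_u$ is constant on the cycles of

$$\kappa_\sigma=\zeta^{-1}\sigma\zeta\sigma^{-1}.$$

Therefore

$$\Gamma_\sigma=\operatorname{tr}\sum P_{j_0}P_{j_1}\cdots P_{j_q}P_{j_{\sigma(q-1)}}\cdots P_{j_{\sigma(1)}}, \tag{IV.5}$$

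with one free summation index for each cycle of $\kappa_\sigma$.

Each free index contributes a factor at most $\mu$ to the operator norm of this sum. An index that occurs once gives the factor $\sum_jP_j$. For an index that occurs more than once, introduce an auxiliary copy of $\mathbb C^n$. Replace its first, intermediate and last occurrences by

$$\sum_jP_j\otimes e_j^\top,\qquad\sum_jP_j\otimes e_je_j^\top,\qquad\sum_jP_j\otimes e_j,$$

respectively, each acting as the identity on the other auxiliary spaces. Their norms are at most $\sqrt\mu$, $1$ and $\sqrt\mu$. The product of all the resulting operators is the sum in (IV.5). Hence $|\Gamma_\sigma|\le a\mu^{\operatorname{cyc}\kappa_\sigma}$, where $\operatorname{cyc}$ counts cycles.

The map $\sigma\mapsto\kappa_\sigma$ is injective, since $\zeta\kappa_\sigma$ is the cycle $(0\ \sigma(1)\cdots\sigma(q))$. The sum of $\mu^{\operatorname{cyc}\kappa}$ over all permutations $\kappa$ of $q+1$ points is $\mu(\mu+1)\cdots(\mu+q)$. By (IV.3),

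$$\mathbb E\|S\|_F^2\le(b)_q\,a\,\mu(\mu+1)\cdots(\mu+q)<(b)_q^2.\qquad\square$$

We now combine the three steps. Put

$$\varepsilon(L)=3\sqrt{\frac{\ln L}{L}}+\frac3L.$$

**Theorem 1:** Let $a,b$ be positive integers, and let $\varepsilon=\varepsilon(\max\{a,b\})$. Let $\Omega$ have at most $s$ elements in each column and at most $\Delta$ in each row. If

$$|\Omega|\le(1-\varepsilon)ab\qquad\text{and}\qquad\frac sa+\frac\Delta b\le1-\varepsilon, \tag{IV.6}$$

then the tensors $h_i\otimes h'_j$, $(i,j)\in\Omega$, are independent for generic $h_i\in\mathbb R^a$ and $h'_j\in\mathbb R^b$.

*Proof:* By symmetry, assume $a\le b$. Condition (IV.6) implies $\varepsilon\le1$, $b\ge3$ and $s<a$. It also gives $\Delta/(1-s/a)\le(1-\varepsilon)b$. Lemma 5 therefore provides the hypothesis of Lemma 6 with $\mu_0=(1-\varepsilon)b$.

Take $q=\lceil\sqrt{2b\ln b}\,\rceil$ and $\mu=b-2q$. Since $\varepsilon b>2q$, we have $\mu>\mu_0\ge0$. By Lemma 6, we may assume $\sum_jP_j\preceq\mu I$. Moreover,

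$$\frac{(b)_q}{(\mu+1)\cdots(\mu+q)}=\prod_{i=1}^q\Big(1-\frac q{b-q+i}\Big)^{-1}\ge e^{q^2/b}\ge b^2>a\mu.$$

Lemma 7 now gives complex vectors for which the tensors are independent. Independence is the nonvanishing of a minor with integer coefficients, so it holds for generic real vectors. □

**Corollary 1:** Let $1\le d\le\min\{m-2,n-1\}$. If $\Omega\subseteq[m]\times[n]$ satisfies (IV.6) with $a=m-d-1$ and $b=n-d$, then it is strongly $d$-correctable.

*Proof:* Condition (IV.6) gives $\Delta<n-d$, and it survives the deletion of a row. Apply Theorem 1 and Lemma 3. □

## V. SUBSPACE SEGMENTATION VIA THE RANK FUNCTION WITH CORRUPTED DATA

In this section, we solve the discrete limit of (I.1), namely

$$\min\ F_0(C,E)=(m-1)\operatorname{rank}C+\|C\|_0+\|E\|_0\quad\text{s.t.}\quad X=Y+E,\ Y=YC. \tag{V.1}$$

The weight $m-1$ makes $F_0$ an upper bound on the number of real parameters needed to describe $X$.

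A *basis set* is a set $B=B_1\cup\dots\cup B_k$ with $B_l\subseteq J_l$ and $|B_l|=d_l$. For $j\in J_l$, let column $j$ of $C_B$ contain the coordinates of $y^\circ_j$ in the basis $(y_i^\circ)_{i\in B_l}$, and zeros elsewhere. Then $Y^\circ=Y^\circ C_B$, and $C_B$ is block-diagonal of rank $r=\sum_ld_l$.

In a generic instance, all $d_l$ coordinates are nonzero when $j\in J_l\setminus B_l$. So the connected components of the affinity matrix $|C_B|+|C_B|^\top$ are exactly $J_1,\dots,J_k$. Also,

$$F_0(C_B,E^\circ)=D:=\sum_ld_l(m+n_l-d_l)+|\Omega|.$$

**Theorem 2:** Let the instance be generic, and let every $\Omega_l$ be strongly $d_l$-correctable. Then the optimal solutions of (V.1) are exactly the triples $(Y^\circ,C_B,E^\circ)$, where $B$ is a basis set.

*Proof:* Let $(Y,C,E)$ be feasible with $F_0(C,E)\le D$. We show that it has the stated form.

*Step 1: counting parameters.* Let $\varphi$ map the factors $U_l,V_l$ and the error values on $\Omega$ to $X$. Let $T_l$ be the tangent space at $Y_l^\circ$. At the given instance, the image of $d\varphi$ is

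$$\mathcal T=\bigoplus_l\,(T_l+\mathbb R^{\Omega_l}).$$

By Lemma 4(1), it has dimension $D$.

Put $t=\operatorname{rank}C$, and let $B$ index $t$ independent rows of $C$. Scale each of these rows so that one nonzero entry equals $1$, and call the resulting matrix $A$. Since $Y=YC$, we have $Y=WA$ for a unique $W\in\mathbb R^{m\times t}$.

Regard $WA+E$ as a polynomial map $\psi$. Its variables are the entries of $W$, the nonzero entries of $A$ other than the $t$ fixed ones, and the nonzero entries of $E$. Their number is

$$mt+\|A\|_0-t+\|E\|_0\le F_0(C,E)\le D.$$

By Lemma 2, $\mathcal T\subseteq\operatorname{im}d\psi$. Hence both inequalities are equalities, the rows of $C$ outside $B$ vanish, and $\operatorname{im}d\psi=\mathcal T$.

*Step 2: recovering the data.* Varying $E$ and using Lemma 4(2) gives $\operatorname{supp}E\subseteq\Omega$. Varying $W$ shows that $e_iz^\top\in\mathcal T$ for every row $z^\top$ of $A$ and every $i$. By Lemma 4(3), the restriction of $z$ to $J_l$ lies in $\operatorname{col}V_l$.

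Every row of $Y_l-Y^\circ_l=E^\circ_l-E_l$ thus lies in $\operatorname{col}V_l$ and has more than $d_l$ zeros. So $Y=Y^\circ$ and $E=E^\circ$.

*Step 3: recovering the clusters.* Apply Lemma 2 again, now to $Y^\circ=WA$. The map $(W,A)\mapsto WA$ has $D-|\Omega|$ variables, which is the dimension of $\bigoplus_lT_l$. So the image of its differential equals $\bigoplus_lT_l$.

For $i\in B$, let $w_i$ be the corresponding column of $W$. Since the other rows of $C$ vanish, $w_i$ is a nonzero multiple of $y^\circ_i$. Varying a free entry $a_{ij}$ gives $w_ie_j^\top\in\bigoplus_lT_l$. The same holds for the fixed entry of row $i$: rescale $w_i$ and subtract the contributions of the free entries.

Now let $c_{ij}\ne0$ with $j\in J_l$. Since $e_j\notin\operatorname{col}V_l$, (III.1) gives $y_i^\circ\in S_l$. Hence $i\in J_l$, and $C$ is block-diagonal.

The $l$th block has rank at least $\operatorname{rank}Y_l^\circ=d_l$. Its nonzero rows are independent and lie in $\operatorname{col}V_l$, so there are exactly $d_l$ of them. Thus $B$ is a basis set, and $Y^\circ=Y^\circ C$ gives $C=C_B$. □

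**Remark 2:** Every block-diagonal $C$ with $Y^\circ=Y^\circ C$ fixes an $r$-dimensional space of row vectors, so $\sigma_r(C)\ge1$. Hence $C_B$ has the lowest rank among block-diagonal representations.

This also explains the term $\mathcal P^*(C)$ in (I.1). If the subspaces are dependent and $p(1)>0$, such a $C$ has $\mathcal P(C)\ge rp(1)>p(1)\operatorname{rank}Y^\circ$. The shape interaction matrix attains the last value. So (II.1) cannot return $Y^\circ$ with a block-diagonal representation.

## VI. SUBSPACE SEGMENTATION VIA THE QUASI-RANK FUNCTION WITH CORRUPTED DATA

In this section, we show that continuous penalties give exact recovery at finite values of their parameter.

Let $(p_\gamma)$ approximate $\ell_0$, and let $F_\gamma(C,E)$ be the objective of (I.1) for $p_\gamma$. Fix any $R>\max_{i,j}|y_{ij}^\circ|$, and define the compact set

$$\mathcal K=\{(Y,C):\ Y=YC,\ |y_{ij}|\le R,\ |c_{ij}|\le1\}.$$

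Without dense noise, the model is

$$\min\ F_\gamma(C,E)\quad\text{s.t.}\quad(Y,C)\in\mathcal K,\ X=Y+E. \tag{VI.1}$$

If $X+G^\circ$ is observed instead, the model is

$$\min\ \tfrac12\|G\|_F^2+\lambda F_\gamma(C,E)\quad\text{s.t.}\quad(Y,C)\in\mathcal K,\ X+G^\circ=Y+G+E. \tag{VI.2}$$

Both minima are attained.

**Theorem 3:** Under the assumptions of Theorem 2, the following hold.

(1) There is $\gamma_0$ such that, for $\gamma\ge\gamma_0$, every optimal solution of (VI.1) equals $(Y^\circ,C_B,E^\circ)$ for some basis set $B$.

(2) There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$ and $\xi>0$, there are $\gamma_0$ and $\delta>0$ with the following property. If $\gamma\ge\gamma_0$ and $\|G^\circ\|_F\le\delta$, every optimal solution of (VI.2) satisfies, for some basis set $B$,

$$\operatorname{supp}C=\operatorname{supp}C_B,\quad\operatorname{rank}C=r,\quad\operatorname{supp}E=\Omega,\quad\|Y-Y^\circ\|_F\le\xi.$$

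The constants may depend on the instance, on $R$ and on the family.

*Proof:* Let $g$ be the infimum of $\|X-Y-E\|_F$ over $(Y,C)\in\mathcal K$ and $F_0(C,E)\le D-1$. It is attained because $F_0$ is lower semicontinuous and $\mathcal K$ is compact. By Theorem 2, $g>0$. Put $\lambda_0=g^2/(2D)$.

If either statement fails, there is a sequence of optimal solutions $(Y,C,E)$ violating it, with $\gamma\to\infty$ and, in case (2), $G^\circ\to0$. We omit the sequence index.

*Step 1: the limit.* Choose each $B_l$ to maximize the absolute value of the corresponding minor of $V_l$. By Cramer's rule, $(Y^\circ,C_B)\in\mathcal K$. Moreover, $F_\gamma(C_B,E^\circ)\to D$.

The optimal solutions are therefore bounded, and we may assume that they converge to a triple $(\bar Y,\bar C,\bar E)$. By monotonicity of $p_\gamma$, we have $F_0(\bar C,\bar E)\le\liminf F_\gamma(C,E)$.

In case (1), the limit is thus optimal for (V.1). In case (2),

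$$\tfrac12\|X-\bar Y-\bar E\|_F^2+\lambda F_0(\bar C,\bar E)\le\lambda D<g^2/2.$$

This forces $F_0(\bar C,\bar E)=D$ and a zero residual. In both cases, Theorem 2 shows that the limit is $(Y^\circ,C_B,E^\circ)$ for some basis set $B$, which we now fix.

*Step 2: removing small entries.* Let $\eta$ be the sum of the absolute values of the entries of $C$ outside $\operatorname{supp}C_B$ and of $E$ outside $\Omega$. Then $\eta\to0$. For $i\in B$, the equation $Y=YC$ gives $(1-c_{ii})y_i=O(\eta)$. Since $y_i\to y_i^\circ\ne0$, we have $c_{ii}=1+O(\eta)$.

Obtain $\tilde C,\tilde E$ by setting the entries counted in $\eta$ to zero and setting $c_{ii}=1$ for $i\in B$. Put $\tilde Y=Y\tilde C$. Since $\tilde C^2=\tilde C$ and $\tilde Y\to Y^\circ$, eventually $(\tilde Y,\tilde C)\in\mathcal K$. Also,

$$\|\tilde Y-Y\|_F+\|\tilde C-C\|_F+\|\tilde E-E\|_F=O(\eta). \tag{VI.3}$$

*Step 3: comparing costs.* Let $(C',E')$ be either $(\tilde C,\tilde E)$ or $(C_B,E^\circ)$. Eventually its nonzero entries and the $r$ nonzero singular values of $C'$ exceed a fixed $\tau_0>0$ in absolute value. So do the corresponding quantities of $(C,E)$. By concavity, $p_\gamma$ is Lipschitz on $[\tau_0,\infty)$ with constant $p_\gamma(\tau_0)/\tau_0=O(1)$.

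For any fixed $\tau>0$, the entries counted in $\eta$ are eventually smaller than $\tau$. By concavity they then cost at least $\eta\,p_\gamma(\tau)/\tau$. The remaining singular values of $C$ have nonnegative cost. Since $\tau$ is arbitrary, there are numbers $K\to\infty$ along the sequence such that

$$F_\gamma(C,E)-F_\gamma(C',E')\ge K\eta-O\big(\|C-C'\|_F+\|E-E'\|_F\big). \tag{VI.4}$$

*Step 4: exactness.* In case (2), compare with $(\tilde Y,\tilde C,\tilde E)$. The quadratic term changes by $O(\eta)$. Optimality and (VI.3)–(VI.4) give $(\lambda K-O(1))\eta\le0$. So eventually $\eta=0$ and $(C,E)=(\tilde C,\tilde E)$. With the convergence in Step 1, this proves all the assertions in (2), a contradiction.

In case (1), the matrix $\tilde Y+\tilde E$ is a polynomial function of exactly $D$ variables: the columns $y_i$ with $i\in B$, the off-diagonal entries of $\tilde C$ on $\operatorname{supp}C_B$, and the entries of $\tilde E$ on $\Omega$. By Lemma 2, its differential at the limit has rank $D$ and is therefore injective.

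These variables are thus within $O(\|\tilde Y+\tilde E-X\|_F)=O(\eta)$ of their limits. Hence $\|C-C_B\|_F+\|E-E^\circ\|_F=O(\eta)$. Comparing with the feasible triple $(Y^\circ,C_B,E^\circ)$ in (VI.4) gives $(K-O(1))\eta\le0$. So eventually $\eta=0$ and the solution equals its limit, again a contradiction. □

## VII. RECOVERY THRESHOLDS

In this section, we express the results as error fractions and prove the converse. We call a pattern in $[m]\times[n]$ *$\rho$-spread* if it has at most $\rho m$ elements in each column and at most $\rho n$ in each row. For $1\le d\le\min\{m-2,n-1\}$, let $\rho_\pm$ be as in (I.2), and put

$$\varepsilon'=\varepsilon\big(\max\{m-d-1,\ n-d\}\big)+\frac1{m-d}.$$

This tends to zero as $m-d\to\infty$.

### A. ERRORS WITH GENERIC VALUES

**Theorem 4:** (1) Let the instance be generic. Suppose that each $\Omega_l$ is $\rho_l$-spread with $0\le\rho_l\le(1-\varepsilon')\rho_-$, where $\varepsilon'$ and $\rho_-$ are computed from $(m,n_l,d_l)$. Then the conclusions of Theorems 2 and 3 hold.

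(2) If $\rho\ge\rho_++1/\min\{m,n\}$, there is a $\rho$-spread pattern that is not $d$-correctable. Fix any $\Omega$ that has this pattern in a cluster of shape $(m,n,d)$, and let the factors and error values have a joint density. Then every Borel function of $X$ equals $Y^\circ$ with probability zero.

*Proof:* (1) Drop the index $l$. Put $a=m-d-1$, $b=n-d$ and $\varepsilon=\varepsilon(\max\{a,b\})$. Then $\rho\le(1-\varepsilon)\rho_-\,a/(m-d)$. It follows that

$$\rho mn\le(1-\varepsilon)ab,\qquad\frac{\rho m}a+\frac{\rho n}b\le\rho\,\frac{m-d}a\Big(\frac1\alpha+\frac1\beta\Big)\le1-\varepsilon.$$

So Corollary 1 applies.

(2) We give one pattern for each term in $\rho_+$.

First, among the patterns of size $(m-d)(n-d)+1$, take one that minimizes the sum of the squared row and column counts. If two row counts differed by at least two, moving an element within its column would lower this sum. The same holds for column counts. The pattern is therefore $(\alpha\beta+1/\min\{m,n\})$-spread. It is not correctable, since its size plus $\dim T$ exceeds $mn$.

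Second, take nonzero $u\in\operatorname{col}U$ and $v\in\operatorname{col}V$ that vanish in their first $d-1$ coordinates. For generic factors, their other entries are nonzero. Split each support into two nearly equal fixed parts, giving $u=u_1+u_2$ and $v=v_1+v_2$. Then

$$0\ne u_1v_1^\top-u_2v_2^\top=uv_1^\top-u_2v^\top\in T.$$

The support of this matrix is $(\max\{\alpha,\beta\}/2+1/\min\{m,n\})$-spread and is not correctable.

For the last assertion, the pairs $(Y^\circ,E^\circ)$ form a $D$-dimensional manifold, on which their law has a density. On an open set of full measure, the map $(Y^\circ,E^\circ)\mapsto X$ has constant rank less than $D$. Its fibers there have positive dimension. A function of $X$ is correct for at most one pair in each fiber. By the constant rank theorem and Fubini's theorem, it is correct only on a null set. □

**Remark 3:** We have $\rho_-=\rho_+$ if $\alpha=\beta$ or $\alpha+\beta\le1$. Otherwise, taking $\alpha\le\beta$,

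$$\frac{\rho_+}{\rho_-}=\min\Big\{\alpha+\beta,\ \frac{\alpha+\beta}{2\alpha}\Big\}\le\frac32.$$

The Extended Yale B experiment in [17] has $m=2016$, $n=64$ and $d=9$. For generic data of this shape and any number of clusters, Theorem 4 gives recovery for every $0.37$-spread pattern. Recovery is impossible for some $0.52$-spread pattern.

### B. ERRORS WITH ARBITRARY VALUES

Theorem 2 needs generic error values. For one cluster, a rank one block of more than $m+n$ errors is cheaper to absorb into $Y$ than to keep in $E$. With the error bounds imposed as constraints, however, arbitrary values only halve the thresholds.

**Corollary 2:** Let $Y^\circ=UV^\top$ be an $m\times n$ matrix with generic factors of rank $d$, where $1\le d\le\min\{m-2,n-1\}$.

(1) Let $\rho\le(1-\varepsilon')\rho_-/2$, and let $X-Y^\circ$ be any matrix with $\rho$-spread support. Then $Y^\circ$ is the only matrix $Y$ of rank at most $d$ for which $X-Y$ has $\rho$-spread support.

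(2) If $\rho\ge\rho_+/2+1/\min\{m,n\}$, this uniqueness fails for some such $X$.

*Proof:* (1) Let $Y$ be such a matrix, of rank $t\le d$. The support $\Omega$ of $Y-Y^\circ$ is $2\rho$-spread. Choose values $E^\circ$ on $\Omega$ that make $Y^\circ+E^\circ$ a generic instance. Let $C$ represent $Y$ in a basis of its own columns. Then $(Y,C,E^\circ+Y^\circ-Y)$ is feasible in (V.1) for this instance. Its cost is at most $t(m+n-t)+|\Omega|\le D$. Theorem 4(1) gives $Y=Y^\circ$.

(2) Take a $(\rho_++1/\min\{m,n\})$-spread pattern $\Omega$ that is not correctable. On the manifold of rank $d$ matrices, restriction to the complement of $\Omega$ has constant rank near $Y^\circ$, and its differential has a kernel. So some $Y\ne Y^\circ$ of rank $d$ agrees with $Y^\circ$ outside $\Omega$.

View $\Omega$ as a bipartite graph. Split each vertex of degree $v$ into $\lceil v/2\rceil$ vertices of degree at most two, and color the edges of the resulting paths and even cycles alternately. Both color classes are $\rho$-spread. Let $X$ agree with $Y$ on one class and with $Y^\circ$ elsewhere. □

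### C. MINIMUM DEGREE FOR GRAPH RIGIDITY

Theorem 1 also gives the conjectured bound (II.2) asymptotically. We use the following duality from [3]. For $n\ge d+2$, an $n$-vertex graph is generically rigid in $\mathbb R^d$ if and only if the matrices $h_ih_j^\top+h_jh_i^\top$, indexed by its non-edges, are independent for generic $h_i\in\mathbb R^{n-d-1}$.

**Theorem 5:** For every $\eta>0$ there is $n_0$ such that the following holds for $n\ge n_0$ and $1\le d<n$. Every $n$-vertex graph with minimum degree at least

$$\max\Big\{\frac{n+d}2,\ 2d-\frac{d^2}n\Big\}+\eta n$$

is generically rigid in $\mathbb R^d$.

*Proof:* Put $\alpha=1-d/n$. The complement graph has maximum degree at most $(\min\{\alpha/2,\alpha^2\}-\eta)n$, so $\alpha\ge2\eta$. With $\alpha'=\alpha-\eta/4$, this degree is at most $\rho n$, where

$$\rho=\min\{\alpha'/2,\ \alpha'^2\}-\eta/2.$$

Fix an integer $Q$ such that $\ell=\lceil\sqrt{2Q}\,\rceil$ satisfies $\ell/Q<\eta/4$. Assign the vertices independently and uniformly to $Q$ groups. By Chernoff's bound and a union bound, some assignment has largest group size $g\le(1+o(1))n/Q$ and gives each vertex at most $(\rho+o(1))n/Q$ non-neighbors in each group.

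Put $a=\lfloor\alpha'n/Q\rfloor$. The non-edges between two groups form a pattern of size at most $(1-\eta/2+o(1))a^2$. Its row and column counts are at most $(1-\eta+o(1))a/2$. For large $n$, Theorem 1 applies to every pair of groups, with $b=a$ and generic vectors $x_i\in\mathbb R^a$.

To handle non-edges inside groups, choose $w_1,\dots,w_Q\in\mathbb R^\ell$ with the matrices $w_cw_c^\top$ independent. This is possible because $\ell(\ell+1)/2\ge Q$. If $i$ is the $u$th vertex of group $c$, put

$$h_i=(e_c\otimes x_i,\ e_u\otimes w_c)\in\mathbb R^{Qa}\oplus\mathbb R^{g\ell}.$$

Consider a linear relation among the symmetric products of the non-edges. In the first summand, its block for groups $c\ne c'$ is a relation among the matrices $x_ix_j^\top$. So all coefficients between different groups vanish. In the second summand, the remaining terms are multiples of the independent matrices $(e_ue_v^\top+e_ve_u^\top)\otimes w_cw_c^\top$. Their coefficients vanish too.

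Finally, $Qa+g\ell\le n-d-1$ for large $n$. After padding with zeros, the products are independent for one choice of vectors in $\mathbb R^{n-d-1}$, and hence for generic vectors. □

## VIII. CONCLUSION

In this paper, we showed that a box-constrained low rank and sparse model segments generic subspaces exactly under arbitrarily placed gross errors with generic values, once its penalty is close enough to $\ell_0$. The tolerated fraction is asymptotically optimal for recovering the clean data when a cluster is square, when $d/m+d/n\ge1$, and when $d/m,d/n\to0$. The same completion theorem gives the asymptotic minimum degree threshold for graph rigidity in every dimension. The exact threshold for the other cluster shapes remains open, as do the removal of the loss $\varepsilon$ and the existence of an efficient algorithm that reaches these fractions.
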